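\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Multi-Ranges of Repeated Vector Measures\\ and the Exact Rate of Blackwell Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One vector measure can be transported to another exactly when, for every $n$, it can reproduce every division of the other into $n$ parts. Fixing $n$ gives a hierarchy of relations $\succ_n$, studied by Gover, whose intersection is Blackwell's order.

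In this work we determine the rates of this hierarchy for independent repetitions. Let $\mu,\nu$ be $N$-tuples of probability measures. Assume that at least one of them has bounded likelihood ratios (a finite sample space is enough), or that $\mu$ is a Gaussian shift. For every $2\le n\le\infty$ we compute the asymptotic number of copies of $\nu$, per copy of $\mu$, that can be dominated without error in the sense of $\succ_n$. It is an infimum of ratios of multivariate R\'enyi divergences. The number $n$ enters only through one rule: a divergence with non-negative exponents may involve at most $n$ of the measures. No condition on the supports is needed.

It follows that, under this assumption, the rates stabilize at $n=N$, and in general not earlier. For non-atomic $\mu$, transport maps have the same rate as kernels. The formula fails, for a suitable $\mu$, whenever $\nu$ has an unbounded likelihood ratio of finite relative entropy.
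\end{abstract}

\section*{Conventions}
\begin{itemize}
\item $X,Y$ are Polish spaces, $N\ge2$ is an integer and $[n]=\{1,\dots,n\}$.
\item An \emph{experiment} is an $\R^N$-valued measure whose components are probability measures. Its indices are called \emph{states}. The experiment $\mu$ lives on $X$ and $\nu$ lives on $Y$. The densities of $\mu_i$ and $\nu_i$ with respect to $\sum_j\mu_j$ and $\sum_j\nu_j$ are $p_i$ and $q_i$.
\item $\mu^m=(\mu_1^{\otimes m},\dots,\mu_N^{\otimes m})$. On product spaces, $p_i$ and $q_i$ denote the product densities. An integral with no measure indicated is taken against the reference measure of these densities.
\item A \emph{kernel} is a Markov kernel. A \emph{sub-kernel} may have total mass less than one. The image of $\mu_i$ under $P$ is $P\mu_i$.
\item $K(\mu_i,\mu_j)=\int\log(p_i/p_j)\dd\mu_i\in[0,\infty]$ is the relative entropy.
\item $\mu$ has \emph{bounded likelihood ratios} if $\mathrm d\mu_i/\mathrm d\mu_j$ is essentially bounded whenever $\mu_i\ll\mu_j$. This holds for every experiment on a finite set.
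\item $\mu$ is a \emph{Gaussian shift} if $X=\R^d$ and $\mu_i=\mathcal N(\xi_i,\mathrm{Id})$ for some $\xi_i\in\R^d$.
\item Inequalities between vectors are coordinatewise. $e_i$ are the unit vectors, $\one=(1,\dots,1)$, and $0\cdot\infty=0$.
\end{itemize}

\section{Introduction}

\subsection{Domination of vector measures}

In the transport problem for vector measures, one kernel has to carry each of several measures to its own target. We write $\mu\succ\nu$ if some kernel $P$ satisfies $P\mu_i=\nu_i$ for all $i$. In statistics this is Blackwell's comparison of experiments \cite{Bl51,Bl53}.

Gover \cite[\S3.8]{Go}, also in joint work with Wolansky \cite{GW}, approaches this relation through finite targets. One writes $\mu\succ_n\nu$ if every vector measure on $[n]$ that is dominated by $\nu$ is also dominated by $\mu$. For non-atomic measures this means that the multi-range
\[
\mathcal R_n(\mu)=\{(\mu(A_1),\dots,\mu(A_n));\ A_1,\dots,A_n\text{ is a partition of }X\}
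\]
contains $\mathcal R_n(\nu)$. Equivalently, $\mu$ is at least as good as $\nu$ in every decision problem with $n$ actions. The relations become stronger as $n$ grows. Their intersection is $\succ$, which we also denote by $\succ_\infty$.

For $N=2$ the relations with $n\ge2$ coincide \cite{Bl53}. For larger $N$ this fails already at $n=2$; see \cite{Pi,Gu} for recent examples in the language of the convex order. It is therefore natural to ask how much a finite level of the hierarchy says about transport.

\subsection{Repeated measures}

We answer this question for independent repetitions. Define the \emph{rate}
\[
\rho_n(\mu,\nu)=\sup\{r\ge0;\ \mu^M\succ_n\nu^{\lfloor rM\rfloor}\text{ for all large }M\},
\qquad 2\le n\le\infty .
\]
Domination is required to be exact, so events of exponentially small probability matter. The threshold for $M$ must also serve all decision problems at once.

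The rate $\rho_\infty$ is known under restrictions on both experiments \cite{MPST,FFHT,VTH,Ha}; we describe this work in Section \ref{sec:related}. We know of no earlier result on $\rho_n$ for finite $n$ and more than two states.

\subsection{Results}

The main result, Theorem \ref{thm:main}, is a formula for every $\rho_n$. It assumes that one of the two experiments has bounded likelihood ratios, or that $\mu$ is a Gaussian shift. The other experiment is arbitrary. In particular it covers all pairs of experiments on finite sets, whatever their supports. Under this assumption:
\begin{itemize}
\item $\rho_N=\rho_\infty$, so divisions into $N$ parts determine the rate of transport (Corollary \ref{cor:collapse}). No smaller number of parts does so in general (Example \ref{ex:strict}).
\item For $n\le N$, the rate $\rho_n$ is determined by two-action problems on all the states together with arbitrary problems on $n$ of the states (Corollary \ref{cor:collapse}).
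\item If $\mu$ is non-atomic, transport maps have the same rate as kernels (Corollary \ref{cor:maps}).
\item Between Gaussian shifts all the rates coincide and have a Euclidean description (Corollary \ref{cor:gauss}).
\end{itemize}
Among targets whose absolutely continuous pairs have finite relative entropy, the formula holds against every source exactly when the target has bounded likelihood ratios (Proposition \ref{prop:sharp}).

The proof splits the loss in each state at its median. Outcomes better than the median are reproduced exactly by an explicit sub-kernel. For outcomes worse than the median we show that the source halves the Bayes risk. The number of actions enters only in the second step.

\subsection{Outline of the work}

Section 2 states and proves the rate theorem and compares it with known results. Section 3 contains the applications and the two sharpness statements. Section 4 summarizes what has been proved and what has not.

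\section{The rate theorem}

\subsection{Settings and notations}

\begin{defn}
All vectors $\alpha\in\R^N$ below satisfy $\sum_i\alpha_i=1$.
\begin{itemize}
\item $A_n^+$ is the set of $\alpha\ge0$ with at least $2$ and at most $n$ non-zero coordinates.
\item $A^-$ is the set of $\alpha$ with exactly one positive coordinate and at least one negative coordinate.
\item $A_n=A_n^+\cup A^-$. Thus $A_n=A_N$ for $N\le n\le\infty$.
\end{itemize}
For $\alpha\in A_\infty$ put
\[
H_\alpha(\mu)=\int\prod_{i:\,\alpha_i\neq0}p_i^{\alpha_i},\qquad
D_\alpha(\mu)=|\log H_\alpha(\mu)|\in[0,\infty].
\]
The integrand is $0$ where a density with positive exponent vanishes. At the other points it is $+\infty$ if a density with negative exponent vanishes.
\end{defn}

By the inequalities of H\"older and Jensen, $H_\alpha\le1$ on $A_\infty^+$ and $H_\alpha\ge1$ on $A^-$. Also $D_\alpha(\mu^m)=mD_\alpha(\mu)$. We put
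\[
r_n(\mu,\nu)=\sup\{r\ge0;\ D_\alpha(\mu)\ge rD_\alpha(\nu)\ \ \forall\alpha\in A_n\}.
\]
This is the infimum over $A_n$ of $D_\alpha(\mu)/D_\alpha(\nu)$, where a ratio with infinite numerator or zero denominator counts as $+\infty$.

\begin{assumption}\label{ass}
At least one of the following holds:
\begin{enumerate}
\item[(a)] $\mu$ or $\nu$ has bounded likelihood ratios.
\item[(b)] $\mu$ is a Gaussian shift.
\end{enumerate}
\end{assumption}

The assumption is preserved when we take powers of $\mu$ and $\nu$, or delete states.

\subsection{Statement of the theorem}

\begin{thm}[Rate theorem]\label{thm:main}
Under Assumption \ref{ass},
\[
\rho_n(\mu,\nu)=r_n(\mu,\nu)\qquad\text{for every }2\le n\le\infty .
\]
The inequality $\rho_n\le r_n$ holds without the assumption.
\end{thm}

In particular, under Assumption \ref{ass}, $r_n>1$ implies $\mu^m\succ_n\nu^m$ for all large $m$. If $r_n<1$, this relation fails for every $m\ge1$, by Lemma \ref{lem:mono} below.

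\subsection{Preliminary lemmas}

A \emph{loss} with $n$ actions is a real matrix $L=(L_i(a))_{i\in[N],a\in[n]}$. Its \emph{Bayes risk} is
\[
R(\mu,L)=\int\min_a\sum_iL_i(a)p_i .
\]
This is the least total expected loss, summed over the states, of a rule (possibly randomized) that chooses an action after observing $x$. We use three known facts.

\begin{thm}[Blackwell \cite{Bl51,Bl53}; see also \cite{To}]\label{thm:bl}
For finite $n$, $\mu\succ_n\nu$ iff $R(\mu,L)\le R(\nu,L)$ for every loss with $n$ actions. Moreover $\mu\succ\nu$ iff $\mu\succ_n\nu$ for every finite $n$.
\end{thm}

\begin{thm}[Cram\'er's lower bound; {\cite[Corollary 6.1.6]{DZ}}]\label{thm:cr}
Let $\omega$ be a finite non-zero measure on $\R^d$, let $\Lambda(\lambda)=\log\int e^{\lambda\cdot x}\dd\omega$, and let $\Lambda^*$ be its convex conjugate. For every open set $O$,
\[
\liminf_{m\to\infty}\frac1m\log\omega^{\otimes m}\Big(\frac{x_1+\dots+x_m}m\in O\Big)\ge-\inf_O\Lambda^* .
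\]
\end{thm}

No finiteness of $\Lambda$ is required, and the case of a finite measure follows from that of a probability measure by normalizing. By Fatou's lemma $\Lambda$ is lower semicontinuous, so $\Lambda^{**}=\Lambda$. The third fact is \cite[Theorem 5]{EH}:
\begin{equation}\label{eq:KL}
\lim_{\theta\downarrow0}\theta^{-1}D_{(1-\theta)e_i+\theta e_j}(\mu)=K(\mu_i,\mu_j)\quad\text{in }[0,\infty].
\end{equation}

\begin{lem}\label{lem:mono}
If $\mu\succ_n\nu$, then $D_\alpha(\mu)\ge D_\alpha(\nu)$ for all $\alpha\in A_n$.
\end{lem}

\begin{proof}
Let $\alpha\in A_n^+$, say with support $[k]$. Writing the minimum as an integral over its level sets gives
\[
\int_{\R_+^{k-1}}\min(c_1p_1,\dots,c_{k-1}p_{k-1},p_k)\prod_{i<k}c_i^{-\alpha_i-1}\dd c
=\prod_{i\le k}\frac{p_i^{\alpha_i}}{\alpha_i}.
\]
For fixed $c$, the integral of the minimum over $X$ is a Bayes risk with $k\le n$ actions. Hence $H_\alpha(\mu)\le H_\alpha(\nu)$.

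Let $\alpha\in A^-$ have positive coordinate $i$ and negative coordinates $\alpha_j=-\lambda_j$, $j\in J$. Dirichlet's integral gives
\[
\int_{\R_+^J}\Big(p_i-\sum_{j\in J}c_jp_j\Big)_+\prod_{j\in J}c_j^{\lambda_j-1}\dd c
=\frac{\prod_j\Gamma(\lambda_j)}{\Gamma(2+\sum_j\lambda_j)}\;p_i^{\alpha_i}\prod_{j\in J}p_j^{-\lambda_j},
\]
in agreement with our convention for vanishing densities. For fixed $c$, the integral of the positive part over $X$ is minus a Bayes risk with two actions. Hence $H_\alpha(\mu)\ge H_\alpha(\nu)$.
\end{proof}

\begin{lem}\label{lem:orthant}
Let $W^1,W^2,\dots$ be independent copies of a random vector $W\in\R^d$. Put $\Lambda(\lambda)=\log\mathbb Ee^{\lambda\cdot W}$ and $I(s)=\sup_{\lambda\ge0}(\lambda\cdot s-\Lambda(\lambda))$. For every $s\in\R^d$ and $\eta>0$,
\[
\liminf_{k\to\infty}\frac1k\log\mathbb P\big(W^1+\dots+W^k\ge k(s-\eta\one)\big)\ge-I(s).
\]
\end{lem}

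\begin{proof}
The function $f(s)=\inf_{x\ge s}\Lambda^*(x)$ is convex, non-negative and non-decreasing. Its conjugate equals $\Lambda(\lambda)$ for $\lambda\ge0$ and $+\infty$ otherwise. So $I=f^{**}$ is the lower semicontinuous hull of $f$. By monotonicity, $f(s-\frac\eta2\one)\le I(s)$. Apply Theorem \ref{thm:cr} to the open orthant above $s-\eta\one$.
\end{proof}

The lower bound in Theorem \ref{thm:main} will follow from the next proposition.

\begin{prop}\label{prop:main}
Suppose that Assumption \ref{ass} holds and that $D_\alpha(\mu)\ge D_\alpha(\nu)$ for all $\alpha\in A_n$. Fix $\eps>0$ and put
\[
M=\lceil(1+\eps)m\rceil+\lceil\eps m\rceil .
\]
Then $\mu^M\succ_n\nu^m$ for all large $m$.
\end{prop}

We keep these hypotheses and this notation until the proposition is proved.

\begin{lem}\label{lem:pairs}
Let $i\ne j$.
\begin{enumerate}
\item $K(\mu_i,\mu_j)\ge K(\nu_i,\nu_j)$.
\item If $\mu_i\ll\mu_j$, then $\nu_i\ll\nu_j$ and $q_i/q_j$ has finite $\nu_i$-moments of all positive orders. In particular $K(\nu_i,\nu_j)<\infty$. In case (a) of Assumption \ref{ass}, $q_i/q_j$ is moreover $\nu_i$-essentially bounded.
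\end{enumerate}
\end{lem}

\begin{proof}
Part 1 follows from \eqref{eq:KL}. For part 2, let $\theta\downarrow0$ in $H_\alpha(\mu)\le H_\alpha(\nu)$ with $\alpha=(1-\theta)e_i+\theta e_j$. This gives $1=\mu_i(p_j>0)\le\nu_i(q_j>0)$, so $\nu_i\ll\nu_j$. Taking $\alpha=(1+\lambda)e_i-\lambda e_j$ gives
\[
\int(q_i/q_j)^\lambda\dd\nu_i\le\int(p_i/p_j)^\lambda\dd\mu_i\qquad\forall\lambda>0 .
\]
In case (b) the right side is finite. If $p_i/p_j$ is bounded, taking $\lambda$-th roots and letting $\lambda\to\infty$ bounds $q_i/q_j$. If $\nu$ has bounded likelihood ratios there is nothing more to prove.
\end{proof}

By part 1, $\mu_i=\mu_j$ implies $\nu_i=\nu_j$. We may then delete state $j$ without affecting the conclusion of Proposition \ref{prop:main}, which is trivial if only one state remains. So from now on \emph{the measures $\mu_1,\dots,\mu_N$ are distinct}.

\subsection{Reproducing half of the target}

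\begin{lem}\label{lem:cover}
For all large $m$ there are disjoint sets $G_1,\dots,G_N\subset X^M$ with the following property. For every $i$ and every Borel set $B\subset Y^m$ with $\nu_i^m(B)\le\frac12$, there is a sub-kernel $T$ from $X^M$ to $Y^m$ which vanishes for $x\notin G_i$ and satisfies
\[
T\mu_i^M=\nu_i^m|_B,\qquad T\mu_j^M\le\frac1{2N}\,\nu_j^m\quad(j\ne i).
\]
\end{lem}

\begin{proof}
\emph{Step 1: the sets $G_i$.} Put $\sigma=1+\eps$. Split $X^M$ into a main block of $m'=\lceil\sigma m\rceil$ coordinates and a spare block of $\lceil\eps m\rceil$ coordinates. Denote the product densities on the two blocks by $p_i'$ and $p_i''$. Choose $\kappa>0$ with $4\kappa<\eps K(\mu_i,\mu_j)$ for all $i\ne j$. Let $J_i=\{j\neq i;\ \mu_i\ll\mu_j\}$ and
\[
G_i=\{p_i''>0,\quad p_i''\ge e^{4\kappa m}p_j''\ \ \forall j\in J_i,\quad p_j''=0\ \ \forall j\notin J_i\cup\{i\}\}.
\]
On $G_i$ the number $p_i''$ is strictly larger than every other $p_j''$, so these sets are disjoint. For $j\notin J_i\cup\{i\}$ we have $\mu_i(p_j=0)>0$. Together with the law of large numbers, this gives $\mu_i^M(G_i)\to1$.

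Fix $i$ and write $J=J_i$. If $J$ is empty, $T(x,\cdot)=1_{G_i}(x)\,\nu_i^m|_B/\mu_i^M(G_i)$ works. So assume that $J\ne\emptyset$.

\emph{Step 2: cells of the target.} For $\lambda\in\R_+^J$ and $s\in\R^J$ put
\[
\Lambda_\nu(\lambda)=\log\int_Y\prod_{j\in J}(q_i/q_j)^{\lambda_j}\dd\nu_i,\qquad
I_\nu(s)=\sup_{\lambda\ge0}\big(\lambda\cdot s-\Lambda_\nu(\lambda)\big).
\]
Define $\Lambda_\mu$ and $I_\mu$ in the same way. The inequalities indexed by $A^-$ say that $\Lambda_\mu\ge\Lambda_\nu\ge0$. Hence $I_\mu\le I_\nu$, and both of these convex functions vanish at $0$. By Lemma \ref{lem:pairs}, $\Lambda_\nu$ is finite.

On $Y^m$ let $V=(\log(q_i/q_j))_{j\in J}$, which is finite $\nu_i^m$-almost surely. For $v\in(\kappa\mathbb Z)^J$ define
\[
Y_v=\{mv_j\le V_j<m(v_j+\kappa)\ \ \forall j\in J\},\qquad
\Phi(v)=\max\{I_\nu(v),\,-\kappa-\min_jv_j\}.
\]
Chernoff's inequality and the bound $\nu_i^m(V_j<z)\le e^z$ give
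\begin{equation}\label{eq:cell}
\nu_i^m(Y_v)\le e^{-m\Phi(v)}.
\end{equation}

Put $k_j=K(\nu_i,\nu_j)$. Call $v$ \emph{typical} if $v\le k+\kappa\one$, and \emph{rare} if it is not typical and $\Phi(v)<\infty$. All other cells are null. The function $t\mapsto\Lambda_\nu(te_j)$ has derivative $k_j$ at $0$. So there is $c>0$ with $I_\nu(v)\ge c$ for all rare $v$. Since $I_\nu(v)\ge v_j-\Lambda_\nu(e_j)$, we also have $\Phi(v)\ge|v|_\infty-C_0$ for a constant $C_0$. By dominated convergence,
\begin{equation}\label{eq:sum}
\sum_{v\text{ rare}}e^{-\gamma m\Phi(v)}\longrightarrow0\qquad\text{for every }\gamma>0 .
\end{equation}

\emph{Step 3: events of the source.} Put
\[
E_v=G_i\cap\{p_i'\ge e^{m(v_j-2\kappa)}p_j'\ \ \forall j\in J\}.
\]
The two conditions concern different blocks, so they are independent. The sets $E_v$ decrease as $v$ increases. For typical $v$ we have $v_j-2\kappa\le k_j-\kappa$, and $0\le k_j\le K(\mu_i,\mu_j)$. The law of large numbers therefore gives, for all large $m$,
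\begin{equation}\label{eq:typ}
\mu_i^M(E_v)\ge\tfrac34\qquad\text{for all typical }v .
\end{equation}
We claim that for some $\gamma>0$ and all large $m$,
\begin{equation}\label{eq:rare}
\mu_i^M(E_v)\ge e^{-(1-\gamma)m\Phi(v)}\qquad\text{for all rare }v .
\end{equation}
Let $S=(\log(p_i'/p_j'))_{j\in J}$, which is a sum of $m'$ independent terms under $\mu_i^M$.

\emph{Case (a).} Choose $b\ge2\kappa$ with $q_i/q_j\le e^b$ $\nu_i$-almost surely for all $j\in J$. Then $I_\nu(v)<\infty$ forces $v\le b\one$. Put $\gamma=\kappa/(2b)$.

For a fixed rare $v$, the point $s=(1-2\gamma)v$ satisfies $s\ge v-\kappa\one$. So $S\ge m(s-\kappa\one)$ implies the second condition in $E_v$. Apply Lemma \ref{lem:orthant} with $m'$ terms at the point $s/\sigma$, with $\eta<\kappa/\sigma$. By convexity,
\[
\liminf_m\frac1m\log\mu_i^M(E_v)\ge-\sigma I_\mu(s/\sigma)\ge-I_\nu(s)\ge-(1-2\gamma)I_\nu(v).
\]
As $\Phi(v)\ge I_\nu(v)\ge c$, this proves \eqref{eq:rare} for each fixed $v$.

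The rare points form a subset of a lattice and are bounded above. By Dickson's lemma they have finitely many maximal elements, and every rare point lies below one of these. Hence there is $C_1$ such that $\mu_i^M(E_v)\ge e^{-C_1m}$ for all rare $v$ and all large $m$. This gives \eqref{eq:rare} whenever $(1-\gamma)\Phi(v)\ge C_1$. Only finitely many rare $v$ remain, and these have already been treated.

\emph{Case (b).} Let $A$ be the matrix with rows $\xi_i-\xi_j$, and put $u_j=\frac12|\xi_i-\xi_j|^2$. Under $\mu_i^M$ we have $S=m'u+AZ$ with $Z\sim\mathcal N(0,m'\mathrm{Id})$. Moreover $\Lambda_\mu(\lambda)=\lambda\cdot u+\frac12|A^{\mathsf T}\lambda|^2$. By duality for quadratic programs,
\[
I_\mu(v)=\min\{\tfrac12|z|^2;\ Az\ge v-u\}.
\]
For rare $v$ this is finite; let $z$ be the minimizer. Choose $\delta>0$ with $\delta|\xi_i-\xi_j|\le2\kappa$ for all $j$. Then $|Z-mz|\le\delta m$ implies $S\ge m(v-2\kappa\one)$. Shifting the Gaussian density and using the symmetry of the ball, we get
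\[
\mathbb P(|Z-mz|\le\delta m)\ge e^{-m^2|z|^2/(2m')}\,\mathbb P(|Z|\le\delta m)\ge(1-o(1))\,e^{-m\Phi(v)/\sigma},
\]
uniformly in $v$. Since $\Phi(v)\ge c$, \eqref{eq:rare} holds with any $0<\gamma<1-1/\sigma$.

\emph{Step 4: the sub-kernel.} Summing over typical and rare $v$, define
\[
T(x,\cdot)=\sum_v\frac{1_{E_v}(x)}{\mu_i^M(E_v)}\;\nu_i^m|_{B\cap Y_v}.
\]
By \eqref{eq:cell}--\eqref{eq:rare}, its total mass is at most $\frac43\nu_i^m(B)+o(1)\le\frac23+o(1)$, uniformly in $x$ and $B$. So $T$ is a sub-kernel for large $m$. It vanishes off $G_i$, and $T\mu_i^M=\nu_i^m|_B$.

If $j\notin J\cup\{i\}$, then $\mu_j^M(G_i)=0$, so $T\mu_j^M=0$. If $j\in J$, then
\[
p_j\le e^{-m(v_j+2\kappa)}p_i\ \text{ on }E_v,\qquad q_i\le e^{m(v_j+\kappa)}q_j\ \text{ on }Y_v .
\]
Hence $T\mu_j^M\le e^{-\kappa m}\nu_j^m$, which is enough for large $m$.
\end{proof}

\subsection{Halving the remaining risk}

When $n=\infty$, ``at most $n$ actions'' means any finite number of actions.

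\begin{lem}\label{lem:half}
The following holds for all large $m$. Let $\ell\ge0$ be a loss with at most $n$ actions. Let $Q$ be a Borel map from $Y^m$ to the actions such that
\[
\nu_j^m\{y;\ \ell_j(Q(y))=0\}\ge\tfrac12\qquad\forall j .
\]
Then $R(\mu^M,\ell)\le\frac12\varrho$, where $\varrho=\sum_j\int\ell_j(Q(y))\dd\nu_j^m(y)$.
\end{lem}

\begin{proof}
By scaling $\ell$, it is enough to show that $\varrho\le1$ implies $R(\mu^M,\ell)\le\frac12$. On $X^M$ put $\varphi=\min_a\sum_j\ell_j(a)p_j$, so that $R(\mu^M,\ell)=\int\varphi$.

\emph{Step 1: a polynomial number of classes.} Where $\varphi>0$, put $u_j=p_j/\varphi$. The points at which some $u_j>4N$ contribute at most $\sum_j\int p_j/(4N)=\frac14$ to $\int\varphi$.

Let $x$ be any other point with $\varphi(x)>0$. For every action $a$ we have $\sum_j\ell_j(a)u_j\ge1$. Choose the least state $j$ with $\ell_j(a)u_j\ge1/N$, and let $C$ be the set of states chosen in this way. Each action contributes one state, so
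\[
|C|\le n .
\]
This is the only place where the number of actions is used. For $j\in C$ put
\[
t_j=\min\{m^2,\lfloor\log(4N/u_j)\rfloor\}.
\]
Call $(C,t)$ the \emph{class} of $x$. There are at most $2^N(m^2+1)^N$ classes. It therefore suffices to find $c>0$ such that, for all large $m$ and all admissible $\ell$ and $Q$, each class contributes at most $e^{-cm}$ to $\int\varphi$.

\emph{Step 2: properties of a non-empty class.} At all points of the class,
\begin{equation}\label{eq:class}
p_j>0\ \text{ for }j\in C,\qquad\varphi\le e^{t_j}p_j\ \text{ for }j\in C\text{ with }t_j<m^2 .
\end{equation}
Also, for every action $a$ there is $k\in C$ with $\ell_k(a)\ge e^{t_k}/(4N^2)$. Since $\varrho\le1$, this gives
\begin{equation}\label{eq:target}
\int_{Y^m}\min_{j\in C}e^{t_j}q_j\le4N^2 .
\end{equation}
Fix $j\in C$. On the set where $\ell_j(Q(y))=0$, the state $k$ attached to the action $Q(y)$ differs from $j$. Split this set according to $k$. We obtain $k\in C\setminus\{j\}$ and $B\subset Y^m$ with
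\begin{equation}\label{eq:test}
\nu_j^m(B)\ge\frac1{2N},\qquad\nu_k^m(B)\le4N^2e^{-t_k}.
\end{equation}
In particular $|C|\ge2$.

\emph{Step 3: passing to the limit.} Suppose that no $c$ as in Step 1 exists. Then along a sequence $m\to\infty$ there are losses, maps and classes whose contribution is at least $e^{-o(m)}$. Pass to a subsequence along which $C$ is fixed, the choices $j\mapsto k$ in \eqref{eq:test} are fixed, and $t/m\to\tau\in[0,\infty]^C$.

For a probability vector $\beta$ on $C$ define the one-sample quantity
\[
h_\beta(\mu)=\int_{\{p_j>0\ \forall j\in C\}}\ \prod_{j\in C}p_j^{\beta_j}\ \le1,
\]
and define $h_\beta(\nu)$ likewise. Both are continuous in $\beta$ by dominated convergence. If $\beta$ has full support in $C$, then $\beta\in A_n^+$ and $h_\beta=H_\beta$. By continuity,
\begin{equation}\label{eq:hh}
h_\beta(\mu)\le h_\beta(\nu)\qquad\text{for all }\beta .
\end{equation}
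The classes have positive measure. So by \eqref{eq:class} and \eqref{eq:hh}, both sides of \eqref{eq:hh} are positive.

If $\beta\cdot\tau<\infty$, then \eqref{eq:class} bounds the contribution of the class by $e^{\beta\cdot t}h_\beta(\mu)^M$ for large $m$. Since $M\ge(1+\eps)m$, we obtain
\begin{equation}\label{eq:upper}
\beta\cdot\tau+(1+\eps)\log h_\beta(\mu)\ge0\qquad\text{whenever }\beta\cdot\tau<\infty .
\end{equation}

\emph{Step 4: the target supplies an exponent.} We show that some $\beta$ satisfies
\begin{equation}\label{eq:lower}
\beta\cdot\tau+\log h_\beta(\nu)\le0 .
\end{equation}
Fix $i\in C$. Restrict $\nu_i$ to $\{q_j>0\ \forall j\in C\}$, and let $\omega$ be its image under $(\log(q_j/q_i))_{j\in C}$. The function $\Lambda$ of Theorem \ref{thm:cr} then satisfies $\Lambda(\beta)=\log h_\beta(\nu)$ for probability vectors $\beta$.

For finite $w>0$ put $\tau^w_j=\min\{\tau_j,w\}$. Apply Theorem \ref{thm:cr} to small neighborhoods of a point $z\in\R^C$. Together with \eqref{eq:target}, it gives
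\[
0\ge\liminf_m\frac1m\log\int_{Y^m}\min_{j\in C}e^{t_j}q_j\ \ge\ \min_{j\in C}(\tau_j^w+z_j)-\Lambda^*(z).
\]
The right side equals $\min_\beta[\beta\cdot(\tau^w+z)-\Lambda^*(z)]$. The bracket is affine in $\beta$, which ranges over a compact simplex. It is concave and upper semicontinuous in $z\in\{\Lambda^*<\infty\}$. By the minimax theorem \cite{Si} and $\Lambda^{**}=\Lambda$, some $\beta^w$ satisfies
\[
\beta^w\cdot\tau^w+\log h_{\beta^w}(\nu)\le0 .
\]
Any limit point of $\beta^w$ as $w\to\infty$ satisfies \eqref{eq:lower}.

\emph{Step 5: the contradiction.} For this $\beta$, the inequalities \eqref{eq:hh}, \eqref{eq:upper} and \eqref{eq:lower} give $\eps\log h_\beta(\mu)\ge0$. Hence $h_\beta(\mu)=h_\beta(\nu)=1$ and $\beta\cdot\tau=0$.

The measures $\mu_j$ are distinct. So equality in the arithmetic--geometric mean inequality forces $\beta=e_j$ for some $j\in C$. Then $\tau_j=0$, and $h_{e_j}(\mu)=1$ means that $\mu_j\ll\mu_k$ for all $k\in C$.

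Take the state $k$ that \eqref{eq:test} attaches to $j$. By Lemma \ref{lem:pairs}, $K_0=K(\nu_j,\nu_k)$ is finite. For $\delta>0$, the law of large numbers gives $q_j\le e^{m(K_0+\delta)}q_k$ outside a set of $\nu_j^m$-measure $o(1)$. Thus
\[
\nu_k^m(B)\ge e^{-m(K_0+\delta)}\Big(\frac1{2N}-o(1)\Big),
\]
and \eqref{eq:test} implies $\tau_k\le K_0$.

Now apply \eqref{eq:upper} to $\beta'=(1-\theta)e_j+\theta e_k$ with $0<\theta<1$. Since $h_{\beta'}(\mu)\le H_{\beta'}(\mu)$, we get $(1+\eps)D_{\beta'}(\mu)\le\theta K_0$. Let $\theta\downarrow0$. By \eqref{eq:KL} and Lemma \ref{lem:pairs},
\[
(1+\eps)K(\mu_j,\mu_k)\le K_0\le K(\mu_j,\mu_k),\qquad K_0<\infty .
\]
Therefore $K(\mu_j,\mu_k)=0$, contradicting $\mu_j\ne\mu_k$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Take $m$ so large that Lemmas \ref{lem:cover} and \ref{lem:half} apply. Let $L$ be a loss with at most $n$ actions, and let $Q$ be a non-randomized rule that attains $R(\nu^m,L)$.

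Subtracting a constant from $L_i$ changes $R(\mu^M,L)$ and $R(\nu^m,L)$ by the same amount. So we may assume that $0$ is a median of $L_i(Q(y))$ under $\nu_i^m$, for every $i$. Write $L=\ell-g$, where $\ell$ and $g$ are the positive and negative parts. Then $\ell$ and $Q$ satisfy the hypothesis of Lemma \ref{lem:half}. The sets
\[
B_i=\{y;\ g_i(Q(y))>0\}
\]
satisfy $\nu_i^m(B_i)\le\frac12$. Let $T_i$ be the sub-kernel of Lemma \ref{lem:cover} for $B_i$. Since the $G_i$ are disjoint, $\sum_iT_i$ is a sub-kernel.

Consider the following rule for $\mu^M$. Given $x$, draw $y$ from $\sum_iT_i(x,\cdot)$ and play $Q(y)$. With the remaining probability, play the Bayes action for the loss $\ell$ at $x$.
\begin{itemize}
\item In state $i$, the sub-kernel $T_i$ alone collects the whole expected gain $\int g_i(Q)\dd\nu_i^m$ of the rule $Q$. It incurs no loss, because $\ell_i(Q)=0$ on $B_i$.
\item In state $j$, each $T_i$ with $i\ne j$ incurs an expected loss of at most $\frac1{2N}\int\ell_j(Q)\dd\nu_j^m$. The total over $i$ and $j$ is at most $\varrho/2$.
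\item The remaining branch incurs a total expected loss of at most $R(\mu^M,\ell)\le\varrho/2$.
\end{itemize}
All other gains are non-negative. Hence
\[
R(\mu^M,L)\le\varrho-\sum_i\int g_i(Q)\dd\nu_i^m=R(\nu^m,L).
\]
The threshold for $m$ does not depend on $L$. For $n=\infty$ it does not depend on the number of actions either. Theorem \ref{thm:bl} gives $\mu^M\succ_n\nu^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\mu^M\succ_n\nu^{\lfloor rM\rfloor}$, Lemma \ref{lem:mono} gives $MD_\alpha(\mu)\ge\lfloor rM\rfloor D_\alpha(\nu)$ on $A_n$. Letting $M\to\infty$ shows that $\rho_n\le r_n$.

Conversely, let $0<r<r_n$. Choose positive integers $k,l$ with $r<l/k<r_n$, and $\eps>0$ with $(1+2\eps)rk<l$. Proposition \ref{prop:main} applies to the pair $(\mu^k,\nu^l)$. Given a large integer $M_0$, put $m=\lceil rM_0/l\rceil$. The corresponding $M$ satisfies $kM\le M_0$, and $lm\ge\lfloor rM_0\rfloor$. Discarding coordinates is a kernel, so
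\[
\mu^{M_0}\succ\mu^{kM}\succ_n\nu^{lm}\succ\nu^{\lfloor rM_0\rfloor}.\qedhere
\]
\end{proof}

\subsection{Related theorems}\label{sec:related}

Mu, Pomatto, Strack and Tamuz \cite{MPST} treated two states with log-likelihood ratios bounded above and below. They characterized domination in large samples for generic pairs, and expressed the rate through R\'enyi divergences. The use of large deviations for this question comes from their paper.

Farooq, Fritz, Haapasalo and Tomamichel \cite{FFHT} treated any number of states, for experiments on finite sets whose components have a common support. The family $D_\alpha$, $\alpha\in A_\infty$, is the one appearing there, up to normalization and limiting cases. Verhagen, Tomamichel and Haapasalo \cite{VTH} extended the theory to two further patterns of supports, and Haapasalo \cite{Ha} extended it to continuous sample spaces. These three papers use real-algebraic methods based on Fritz's Vergleichsstellensatz \cite{Fr}. They also treat catalysis, which we do not discuss.

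All four papers concern $n=\infty$. To our knowledge, Theorem \ref{thm:main} is new in three respects:
\begin{itemize}
\item It determines every level of the hierarchy $\succ_n$.
\item Already for $n=\infty$, it allows every pattern of supports.
\item One of the two experiments may be arbitrary, and for a Gaussian source both may be unbounded.
\end{itemize}
The proof does not use the theorems just quoted, and so it also gives a direct proof of the formula for $\rho_\infty$ in the known finite cases.

A different question fixes the decision problem first and then lets the sample size grow; see Moscarini and Smith \cite{MS}. Here the decision problem may depend on the sample size.

\section{Applications}

\subsection{The collapse of the hierarchy}

For $C\subset[N]$ write $\mu_C=(\mu_i)_{i\in C}$.

\begin{cor}\label{cor:collapse}
Under Assumption \ref{ass}:
\begin{enumerate}
\item $\rho_n(\mu,\nu)=\rho_\infty(\mu,\nu)$ for every $n\ge N$.
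\item If $\mu\succ_N\nu$, then for every $\eps>0$ we have $\mu^{\lceil(1+\eps)m\rceil}\succ\nu^m$ for all large $m$.
\item For $2\le n\le N$,
\[
\rho_n(\mu,\nu)=\min\Big\{\rho_2(\mu,\nu),\ \min_{|C|=n}\rho_\infty(\mu_C,\nu_C)\Big\}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
Part 1 holds because $A_n=A_\infty$ for $n\ge N$. In part 2, Lemma \ref{lem:mono} gives $r_\infty=r_N\ge1$. For part 3, the set $A_n$ is the union of $A_2$ and the sets $\{\alpha\in A_\infty;\ \operatorname{supp}\alpha\subset C\}$ with $|C|=n$.
\end{proof}

Each of the levels $2,\dots,N$ is needed.

\begin{example}\label{ex:strict}
Let $\mu$ reveal the state with probability $1-\delta$, and otherwise output a symbol common to all states, where $0<\delta<1$. Then $D_\alpha(\mu)=\log(1/\delta)$ on $A_\infty^+$ and $D_\alpha(\mu)=\infty$ on $A^-$. Hence, for every experiment $\nu$,
\[
\rho_n(\mu,\nu)=\frac{\log(1/\delta)}{\sup_{\alpha\in A_n^+}D_\alpha(\nu)} .
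\]
Fix $2\le n<N$, and let $\nu$ output a uniformly chosen $n$-element set that contains the true state. If $\alpha\ge0$ has $k$ non-zero coordinates, then $H_\alpha(\nu)=\binom{N-k}{n-k}/\binom{N-1}{n-1}$ for $k\le n$, and $H_\alpha(\nu)=0$ for $k>n$. Therefore
\[
\rho_n(\mu,\nu)=\frac{\log(1/\delta)}{\log\binom{N-1}{n-1}},\qquad\rho_{n+1}(\mu,\nu)=0 .
\]
The first rate can be made arbitrarily large by decreasing $\delta$.
\end{example}

\subsection{Existence of transport maps}

For a single copy, the existence of a transport map is characterized in \cite[\S3.9]{Go} by a condition on all nested sequences of partitions. For repeated measures the rate is given by the divergences alone.

\begin{cor}\label{cor:maps}
Suppose that Assumption \ref{ass} holds and that the $\mu_i$ are non-atomic. If $0\le r<r_N(\mu,\nu)$, then for all large $M$ there is a Borel map $F:X^M\to Y^{\lfloor rM\rfloor}$ with
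\[
F_\#\mu_i^{\otimes M}=\nu_i^{\otimes\lfloor rM\rfloor}\qquad\forall i .
\]
If $r>r_N(\mu,\nu)$, then for all large $M$ there is no such map.
\end{cor}

\begin{proof}
The second assertion follows from Lemma \ref{lem:mono}. For the first, Theorem \ref{thm:main}, used with a slightly larger rate, gives a kernel $P$ with $P\mu^{M-1}=\nu^{\lfloor rM\rfloor}$.

We remove the randomization in the classical way \cite{DWW}. By Lyapunov's convexity theorem, every Borel subset of $X$ can be halved with respect to all the $\mu_i$ at once. Repeated halving gives a map $U:X\to[0,1]$ that is uniformly distributed under each $\mu_i$. By \cite[Lemma 3.22]{Ka}, $P(x,\cdot)$ is the law of $f(x,\cdot)$ under Lebesgue measure on $[0,1]$, for some Borel map $f$. Take $F(x_1,\dots,x_M)=f((x_1,\dots,x_{M-1}),U(x_M))$.
\end{proof}

\subsection{Gaussian measures}

\begin{cor}\label{cor:gauss}
Let $\mu_i=\mathcal N(\xi_i,\mathrm{Id})$ and $\nu_i=\mathcal N(\zeta_i,\mathrm{Id})$, possibly in different dimensions. For every $2\le n\le\infty$, the rate $\rho_n(\mu,\nu)$ is the supremum of the numbers $r$ such that
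\begin{equation}\label{eq:gauss}
\Big|\sum_j\lambda_j(\xi_j-\xi_i)\Big|^2\ge r\,\Big|\sum_j\lambda_j(\zeta_j-\zeta_i)\Big|^2\qquad\forall i\in[N],\ \lambda\in\R_+^N .
\end{equation}
\end{cor}

\begin{proof}
For $\alpha\in A_\infty^+$, a Gaussian integral gives $D_\alpha(\mu)=\frac14\sum_{i,j}\alpha_i\alpha_j|\xi_i-\xi_j|^2$. For $\alpha\in A^-$ with positive coordinate $i$ and $\alpha_j=-\lambda_j$ for $j\neq i$, it gives
\[
D_\alpha(\mu)=\frac12\sum_{j\ne i}\lambda_j|\xi_j-\xi_i|^2+\frac12\Big|\sum_{j\ne i}\lambda_j(\xi_j-\xi_i)\Big|^2 .
\]
Scaling $\lambda$ to infinity shows that the inequalities $D_\alpha(\mu)\ge rD_\alpha(\nu)$ on $A^-$ imply \eqref{eq:gauss}. Conversely, \eqref{eq:gauss} contains the inequalities $|\xi_i-\xi_j|^2\ge r|\zeta_i-\zeta_j|^2$. So it implies $D_\alpha(\mu)\ge rD_\alpha(\nu)$ on all of $A_\infty$.
\end{proof}

Thus the rate is governed by the distances from each mean to the convex combinations of the other means.

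\subsection{The unbounded case}

\begin{prop}\label{prop:sharp}
Suppose that $\nu_1\ll\nu_2$, that $K(\nu_1,\nu_2)<\infty$, and that $\mathrm d\nu_1/\mathrm d\nu_2$ is not essentially bounded. Then there is an experiment $\mu$ on a countable set such that
\[
\rho_n(\mu,\nu)=0<r_n(\mu,\nu)\qquad\text{for every }2\le n\le\infty .
\]
\end{prop}

\begin{proof}
The function $\psi(t)=\int(q_1-e^tq_2)_+$ is positive, non-increasing and at most $1$. Put $T_1=1$ and, for $k\ge1$,
\[
\pi_{k+1}=4^{-k}\psi(kT_k),\qquad T_{k+1}=1/\pi_{k+1}.
\]
The sequence $T_k$ is increasing. Put $\pi_1=1-\sum_{k\ge2}\pi_k>0$. On $X=\mathbb Z$ define $\mu_1(\{k\})=\pi_k$ and $\mu_2(\{k\})=\pi_ke^{-T_k}$ for $k\ge1$, and place the remaining mass of $\mu_2$ at $0$. For $j\ge3$ let $\mu_j=\delta_{-j}$.

If all coordinates of a point of $X^k$ lie in $[k]$, then $p_1\le e^{kT_k}p_2$ there. Hence
\[
\int_{X^k}(p_1-e^{kT_k}p_2)_+\le k\sum_{j>k}\pi_j\le\tfrac43k4^{-k}\psi(kT_k)<\psi(kT_k).
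\]
The two ends of this inequality are minus the Bayes risks of $\mu^k$ and $\nu$ in the same two-action problem. So $\mu^k\succ_2\nu$ fails for every $k$, and all the rates $\rho_n$ are zero.

On the other hand, $\sum_k\pi_ke^{\lambda T_k}=\infty$ for every $\lambda>0$, and $\mu_1\ll\mu_2$ is the only absolute continuity relation between different components of $\mu$. Therefore $D_\alpha(\mu)=\infty$ on $A^-$. The same is true for $\alpha\in A_\infty^+$, unless $\alpha=(1-\theta)e_1+\theta e_2$. For such $\alpha$ we have $D_\alpha(\mu)\ge\theta$, because $T_k\ge1$. Jensen's inequality gives $D_\alpha(\nu)\le\theta K(\nu_1,\nu_2)$. Hence $r_n\ge1/K(\nu_1,\nu_2)>0$.
\end{proof}

\section{Conclusion}

The main result is Theorem \ref{thm:main}. It applies when one of the experiments has bounded likelihood ratios or the source is a Gaussian shift. In that setting:
\begin{itemize}
\item Every level of the multi-range hierarchy has an explicit rate.
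\item The divergences with a negative exponent are detected by two parts. Those supported on a face of the simplex with $k$ vertices are detected by $k$ parts.
\item With $N$ components, $N$ parts determine the rate of transport by kernels, and also by maps if the source is non-atomic.
\end{itemize}
We have not decided when $\mu^m\succ_n\nu^m$ holds for large $m$ in the borderline case $r_n=1$. The proof gives no explicit sample size, and it uses the finiteness of the number of states. For two general unbounded experiments, Proposition \ref{prop:sharp} shows that the divergences $D_\alpha$ do not give the rate by this formula.

\end{document}
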